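# The Limit of Safe State Abstraction in MAXQ Hierarchical Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Dietterich's convergence theorem for MAXQ learning permits state abstraction under five structural conditions. It gives no rate, and it does not say how much abstraction is too much. We answer both questions for task graphs of any depth $D$. Let $\Delta$ be the action gap, and let $\xi$ bound the difference between optimal values that share a table cell. We prove that the recursively optimal policy can always be learned, with a number of mistakes independent of the number of states, if and only if $\xi<\Delta/(2D+2)$. For tables with $d$ cells, episodes of expected length at most $H$, and $\xi\le\Delta/(32H)$, an online model-free algorithm makes $\tilde O(dH^2(20/\Delta)^{D+1})$ mistakes. The five conditions are a special case of $\xi=0$. The linear dependence on $d$ and the exponent $D+1$ are optimal even in that case.

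## 1 Introduction

Finite-sample theory for hierarchical reinforcement learning has mostly concerned two-level hierarchies. Some analyses exploit repeated or goal-conditioned subproblems [1, 2], and others keep the low-level policies fixed [3]. Drappo et al. [4] learn both levels, with a regret bound that depends on concentrability coefficients. Jonsson et al. [5] point out that a nearly optimal subtask may finish in quite different states from an optimal one. They obtain a polynomial, gap-free bound under assumptions that exclude this. For general MAXQ graphs, Jong and Stone [6] analyze a learner that builds transition models, with a bound that can grow exponentially with the hierarchy.

These results do not cover a learner whose state description is too coarse to support a model. Yet a driver can know the cost of finishing a trip without being able to predict the traffic along it. In flat problems, an abstraction need only preserve the optimal action values [7], and regret then depends on the number of abstract states [8]. The corresponding hierarchical results [9, 10, 11] impose structural conditions and give no rate. In particular, Dietterich [9] gives five conditions under which MAXQ-Q converges to a recursively optimal policy. Two of them constrain the transition distributions of *every* abstract policy. The flat results do not transfer, because a subtask's values are representable only after its descendants behave correctly.

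In this paper we replace the five conditions by a condition on the optimal values alone, allow it to hold approximately, and prove a mistake bound linear in the table size (Theorem 1). We then find the exact amount of approximation at which abstraction stops being safe (Theorems 2 and 3). Finally, we show that the exponents in Theorem 1 cannot be improved (Theorem 4). We assume no simulator, no coverage of the state space, and no relation between a subtask's value and the states in which it finishes.

Several ingredients come from earlier work. Choosing the most uncertain of the surviving actions is due to Xu, Ma and Du [12], and monotone batch updates come from Delayed Q-learning [13]. Zhao and Gowayyed [14] discard a parent's samples when its children act suboptimally. We instead replace such samples by worst-case intervals, as Manski [15] does for missing outcomes. Theorem 2 uses pairwise elimination, as in dueling bandits [16]. Theorem 4 uses a standard combination lock and, like Wang, Wang and Kakade [17], makes informative states geometrically rare while keeping a gap.

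## 2 The MAXQ Framework with Value Intervals

Consider an episodic Markov decision problem (MDP) with countably many states, together with a finite, rooted, acyclic task graph. The leaves are primitive actions. Each composite subtask has a termination predicate and an ordered list of children. In each state where it is not terminated, a known nonempty set of its non-terminated children is available. A child runs until it terminates, and all subtasks terminate when the episode ends. As in [9], there are no pseudo-rewards. Primitive actions have *level* 0, and a composite subtask has level one more than its highest child. The root has level $D$.

The recursively optimal policy $\pi^*$ is defined from the leaves upward. For a primitive action, $V^*(a,s)$ is its expected reward. For a composite subtask,
$$Q^*(i,s,j)=V^*(j,s)+C^*(i,s,j),\qquad C^*(i,s,j)=E\,V^*(i,s'),\qquad V^*(i,s)=\max_jQ^*(i,s,j).$$
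Here $s'$ is the state in which $j$ finishes when run from $s$ under $\pi^*$, and $V^*(i,s')=0$ if $i$ is terminated there. The policy $\pi^*$ takes the first maximizing child. A *mistake* is an episode in which some decision, at any level, differs from $\pi^*$.

An *entry* is a pair $(a,s)$ or a triple $(i,s,j)$ that can occur during execution. Its optimal value is $V^*(a,s)$ or $C^*(i,s,j)$, and its level is that of $a$ or $i$. Each primitive step and each decision is a *visit* to an entry. A *state abstraction* is a known partition of the entries into $d$ *cells*, each containing entries of a single level. It has *spread* at most $\xi$ if optimal values in the same cell differ by at most $\xi$.

We scale the problem so that rewards and all $V^*(i,s)$ lie in $[-1,1]$, and we use two further parameters.

- The *gap* $\Delta\in(0,1]$ is a lower bound on every nonzero difference $V^*(i,s)-Q^*(i,s,j)$. Ties are allowed.
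- The integer $H$ bounds the expected number of visits from any visit (inclusive) to the end of the episode, however the decisions are made.

An episode may begin at the root or in the middle of a call stack, and its start may depend on everything that has happened before. Discounting is represented by ending the episode with probability $1-\gamma$ after each primitive step, so that $H=\lceil (D+1)/(1-\gamma)\rceil$ suffices. In a continuing problem the agent tosses this coin itself and begins the next episode where it stands. A finite $H$ also exists in a finite MDP whose deterministic policies are all proper [18]. Thus the scaling, $\Delta$ and $H$ exist for all finite problems of the two kinds treated in [9].

Ties already force some change to MAXQ-Q. Suppose that a one-step subtask has one action paying $0$ and another paying $\pm1$ with equal probability. With learning rate $1/n$, the second estimate changes sign infinitely often. The greedy policy then fails to converge under any tie-breaking order.

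Our algorithm, MAXQ-I, stores an interval in each cell, initially $[-1,1]$. Given $H$, $\Delta$ and $\delta\in(0,1)$, it sets
$$\rho=\frac{20}{\Delta},\qquad L=2\ln\frac{400\,dH^3\rho^{D+1}}{\delta},$$
$$z_k=\frac{8^k\Delta}{2},\qquad \eta_k=\frac{2^{-k}z_k}{8H},\qquad m_k=\Big\lceil\frac{8L}{\eta_k^2}\Big\rceil\qquad(k=0,1,\dots).$$

**Decisions.** The *value interval* of a primitive action at $s$ is the interval of its cell. At a composite subtask $i$, let $[\underline Q_j,\overline Q_j]$ be the sum of the value interval of child $j$ at $s$ and the interval of the cell of $(i,s,j)$. Call $j$ a *candidate* if $\overline Q_j\ge\max_{j'}\underline Q_{j'}$. The decision is *settled* if every candidate's interval has width less than $\Delta/2$.

- If it is settled, choose the first candidate $j$. The value interval of $i$ at $s$ is $[\max_{j'}\underline Q_{j'},\ \overline Q_j]$.
- Otherwise, choose a widest candidate. The value interval is $[\max_{j'}\underline Q_{j'},\ \max_{j'}\overline Q_{j'}]$.

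The endpoints of value intervals are clipped to $[-1,1]$. For a decision $v$, let $Z_v$ be the width of the chosen $Q$ interval. For a primitive visit, let $Z_v$ be the width of its cell.

**Probes.** Learning happens only during *probes*, at most one of which is running at any time. If none is running, an unsettled decision of a level-$\ell$ subtask starts a probe of level $\ell$. The probe contains that decision and all later visits until that call of the subtask returns. However, an unsettled decision of a lower level *aborts* the probe and becomes the first visit of a new one.

The *scale* of a visit in a probe is the largest $k$ such that some visit of the probe so far, including this one, has $Z\ge z_k$. Since $Z\le4$, only scales with $z_k\le4$ occur.

**Targets.** Each visit in a probe produces a target interval.

- A primitive visit with reward $r$ produces $[r,r]$.
- A decision $(i,s,j)$ whose child returns in $s'$ produces the value interval of $i$ at $s'$, or $[0,0]$ if $i$ has terminated. The next decision of $i$ is made from the same intervals, just before this target is filed.
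- A decision whose child is still running when its probe is aborted produces $[-1,1]$.

**Updates.** Targets are filed in buffers indexed by cell, probe level and scale. When a buffer of scale $k$ holds a batch of $m_k$ targets, average their endpoints and widen the result by $\eta_k$ on each side. Project both endpoints onto the cell's current interval to obtain its new interval, and empty the buffer. Cell intervals therefore only shrink. Buffers need only running sums, so the tables occupy $O(dD\log(2/\Delta))$ numbers.

## 3 Weaker Conditions for Safe State Abstraction

Suppose a taxi's parking subtask ends in one of two bays, with odds that depend on the weather, and the rest of the job costs about the same from either bay. The weather affects the result distribution, so Result Distribution Irrelevance [9] does not let us drop it. But it hardly affects the completion value. Our first condition asks for nothing more.

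**Condition 1: Value Irrelevance.** The abstraction has spread at most $\Delta/(32H)$.

Under the five conditions of [9], the abstract tables represent the values of $\pi^*$ exactly. This is the first step in the proof of Theorem 2 there; see also [10]. Those conditions thus give spread $0$. Shielded entries never occur, and the entries that Termination sets to zero can share one cell per level. Conversely, spread $0$ is necessary for any table to converge to the optimal values.

For episodes that begin at the root, define the *regret* as the expected sum, over episodes, of the root value $V^*$ of the starting state minus the reward obtained.

**Theorem 1 (Mistake Bound with State Abstraction).** *Assume Condition 1.*

*(a) The expected number of probes in an infinite run of MAXQ-I is at most*
$$M=200\,dH^2L\,(20/\Delta)^{D+1}.$$
*With probability at least $1-\delta$, every mistake contains a probe. In particular, the expected number of mistakes in $K$ episodes is at most $M+\delta K$.*

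*(b) If episodes begin at the root, the regret after $K$ episodes is at most*
$$O\big(dH^3L\log(2/\Delta)\,(20/\Delta)^{D}\big)+2HK\delta.$$

**Proof:** Call the table *valid* if each cell's interval contains the optimal values of all its entries. We first derive the consequences of validity. We then count the probes without assuming validity, and use that count to prove it.

*Step 1: consequences of validity.* We show by induction on level that $Q$ intervals contain $Q^*$, value intervals contain $V^*$, and settled decisions agree with $\pi^*$. The first claim follows from the second at lower levels, and it makes every optimal child $j^*$ a candidate. If $\omega$ is the largest width of a candidate, every candidate $j$ satisfies
$$Q^*(i,s,j)\ \ge\ \overline Q_j-\omega\ \ge\ \underline Q_{j^*}-\omega\ \ge\ V^*(i,s)-2\omega.\tag{1}$$
At a settled decision $2\omega<\Delta$, so the candidates are exactly the optimal children. The other two claims follow.

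While the table stays valid, the same induction shows that all $Q$ and value intervals only shrink. Indeed, shrinking the $Q$ intervals can only remove candidates, so a settled decision stays settled and keeps its choice.

*Step 2: two inequalities for widths.* Consider the first $K$ episodes. For a visit $v$ in a probe, let $w_v$ be the width of its cell when the visit is made, and let $y_v$ be the width of its target.

Take a buffer of scale $k$ that has received $n$ targets in all, and write $m=m_k$. Each of its visits has $w_v\le Z_v<8z_k$. Visits to one cell are never nested, so visits $bm+2,\dots,(b+1)m+1$ are made after batch $b$ has been processed. Their widths $w_v$ are at most the mean of $y$ over batch $b$, plus $2\eta_k$. Bounding the first $m+1$ visits separately gives
$$\sum_{v\text{ in the buffer}}(w_v-y_v)\ \le\ 8z_k(m_k+1)+2\eta_kn.\tag{2}$$

Next take a level-$\ell$ probe that reaches scale at least $k$. Its visits of scale at least $k$ form a final segment, whose first visit has $Z\ge z_k$. We claim that
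$$\sum_{v\text{ in the segment}}(w_v-y_v)\ \ge\ \begin{cases}z_k&\text{if the probe is not aborted,}\\ z_k-4(\ell-\ell')&\text{if it is aborted at level }\ell'.\end{cases}\tag{3}$$

A value interval is never wider than the chosen $Q$ interval. For an unsettled decision, this holds because the maximizer of $\overline Q_j$ is a candidate. For a decision $v$, let $f(v)$ be the first visit of its child, and let $g(v)$ be the next decision in the same call, if there is one. Only cells of levels above the child's can change between $v$ and $f(v)$. Hence, in the absence of an abort,
$$w_v-y_v\ \ge\ Z_v-Z_{f(v)}-Z_{g(v)},$$
where missing terms are zero. This includes primitive visits. Each visit is $f(v)$ or $g(v)$ for at most one $v$, and that $v$ is earlier. Summing over the segment therefore leaves at least the $Z$ of its first visit.

An abort changes two things. The aborting decision lies outside the probe, so the one term that refers to it does not cancel. That term can be replaced by the width of a value interval, which is at most $2$. Also, at most $\ell-\ell'$ decisions of the probe still have a running child, and each has $y_v=2$. The total loss is at most $2+2(\ell-\ell')\le4(\ell-\ell')$, which proves (3).

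*Step 3: counting probes.* Let $N_{\ell,k}$ be the number of level-$\ell$ probes that reach scale at least $k$, and let $n_{\ell,k}$ be the number of scale-$k$ visits in level-$\ell$ probes. Applying the definition of $H$ when a probe first reaches scale at least $k$ gives $E\,n_{\ell,k}\le H\,E\,N_{\ell,k}$. Each abort starts a distinct lower probe. Summing (3) over probes and (2) over buffers therefore yields
$$z_kN_{\ell,k}\ \le\ 8d\sum_{k'}z_{k'}(m_{k'}+1)+2\sum_{k'}\eta_{k'}n_{\ell,k'}+4\sum_{1\le\ell'<\ell}(\ell-\ell')N_{\ell',0},\tag{4}$$
where $k'$ ranges over the scales that can occur.

For these scales $\eta_k\le1/2$, so $m_k+1\le9L/\eta_k^2$. Also $z_k/\eta_k^2=128\cdot2^{-k}H^2/\Delta$. The first term on the right of (4) is thus at most
$$G=18432\,dH^2L/\Delta.$$
Put $\mu_\ell=\max_kz_k\,E\,N_{\ell,k}$, which is finite because $K$ is. The second term has expectation at most $\sum_k2^{-k}\mu_\ell/4\le\mu_\ell/2$. Since $E\,N_{\ell,0}\le2\mu_\ell/\Delta$, we obtain
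$$\mu_\ell\ \le\ 2G+0.8\,\rho\sum_{1\le\ell'<\ell}(\ell-\ell')\mu_{\ell'}.$$
Induction gives $\mu_\ell\le2G\rho^{\ell-1}$, because $\rho\ge20$ implies $\rho^{-1}+0.8(1-\rho^{-1})^{-2}<1$. Consequently
$$E\sum_{\ell'\le\ell}N_{\ell',0}\ \le\ \frac{4G}{\Delta}\cdot\frac{20}{19}\,\rho^{\ell-1}\ \le\ 200\,dH^2L\rho^{\ell+1}.\tag{5}$$
Taking $\ell=D$ and letting $K\to\infty$ proves the bound on probes.

*Step 4: validity.* For each visit $v$ in a probe, define $X_v^-$ and $X_v^+$ as follows. For a primitive visit, both equal the reward. For a decision $(i,s,j)$, both equal $V^*(i,s')$ if the child returns in $s'$ before any abort and all decisions inside the child's call agree with $\pi^*$. Otherwise $X_v^\pm=\pm1$.

Imagine that $\pi^*$ takes over the child's call at the first abort or disagreement. The resulting final state $s''$ has the distribution that defines $C^*(i,s,j)$, and $X_v^-\le V^*(i,s'')\le X_v^+$. So, conditionally on the history when $v$ is made,
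$$E\,X_v^-\ \le\ \text{optimal value of the entry of }v\ \le\ E\,X_v^+.\tag{6}$$
This holds whether or not the table is valid.

Let $\theta^-$ and $\theta^+$ be the infimum and supremum of the optimal values in a cell. Call a completed batch of scale $k$ *bad* if its mean of $X^+$ is below $\theta^--\eta_k/2$, or its mean of $X^-$ is above $\theta^++\eta_k/2$. A visit's buffer is determined when the visit is made, and $X_v^\pm$ is determined by the time of the buffer's next visit. We can therefore apply the Azuma–Hoeffding inequality to the centered variables, padding an unfinished batch with zeros. By (6), a batch that has begun is bad with conditional probability at most $2\exp(-m_k\eta_k^2/8)\le2e^{-L}$.

By Step 3, the expected number of batches ever begun is at most $HM$. The probability that any batch is bad is thus at most
$$2HMe^{-L}=\delta Le^{-L/2}\le\delta.$$

Suppose no batch is bad. The table is valid initially; assume that it has been valid up to some update. If a child called within a probe returned before any abort, all decisions inside its call were settled, and by Step 1 they agreed with $\pi^*$. Every target so far therefore contains $[X_v^-,X_v^+]$. Condition 1 gives $\theta^+-\theta^-\le\eta_0/2\le\eta_k/2$, so the widened batch average contains $[\theta^-,\theta^+]$. The update preserves validity. Since every unsettled decision lies in a probe, (a) follows.

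*Step 5: regret.* In each episode, consider the first decision that is either unsettled and below the root, or made with an invalid table. Compare the learner with an agent that switches to $\pi^*$ at that decision. By (5) and Step 4, the expected number of episodes with a switch is at most $M/\rho+\delta K$. A switch changes the conditional expected reward by at most $2H$.

The comparison agent always runs the root's children under $\pi^*$. By the Bellman equation, its regret is the expected sum of $V^*-Q^*$ over its root decisions. Only unsettled decisions before the switch contribute, each at most $2Z_v$ by (1). These decisions lie in level-$D$ probes, so the sum is at most
$$\sum_k16z_k\,E\,n_{D,k}\ \le\ 16H\big(2+\log_8(1/\Delta)\big)\mu_D.$$
Substituting $\mu_D\le2G\rho^{D-1}$ proves (b). ∎

Restarts remove the need to know the parameters and recover convergence with probability 1.

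**Corollary.** *Let the MDP be finite and the spread be $0$, and let episodes start at the root from a fixed distribution. There is a learner, given only the task graph and the abstraction, for which the following hold with probability 1. Its reported policy eventually equals $\pi^*$ at every decision point that can occur, and it makes $O((\log K)^{2D+9})$ mistakes in the first $K$ episodes.*

**Proof:** In stage $t=2,3,\dots$, run a fresh copy of MAXQ-I for $2^t$ episodes. Use $H=t$ and $\Delta=\delta=t^{-2}$, and divide rewards by $t$, clipping if necessary. Begin each of the first $\min(2^t,t^{2D+8})$ episodes with uniformly random decisions. Before each of these decisions, hand control to MAXQ-I with probability $1/2$. At the end of the stage, report the policy that takes the first candidate.

Theorem 1 applies for all large $t$, with $M=O(t^{2D+4}\log t)$. By Markov's inequality and the Borel–Cantelli lemma, almost surely all late stages have valid tables and at most $t^{2D+7}$ probes. Summing over stages gives the mistake bound.

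Each decision point that can occur is the point of handover with a fixed positive probability. By Hoeffding's inequality and Borel–Cantelli, it is the point of handover more than $t^{2D+7}$ times in every late stage. It starts a probe each time that it is unsettled at handover. So it becomes settled, and by Step 1 it stays settled with the choice of $\pi^*$. ∎

The factor $H$ in Condition 1 arises because errors accumulate along bootstrapped targets. To locate the true limit of abstraction, we use a second condition and a learner that does not bootstrap.

**Condition 2: Finitely Many Policies.** The learner knows a finite set $\Pi$ of deterministic hierarchical policies that contains $\pi^*$.

For example, this holds when each subtask's optimal choice depends only on a known finite abstract state, whatever the values are. This is the hierarchical form of policy irrelevance [7].

**Theorem 2.** *Assume Condition 2, and put*
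$$B=2H\lceil\log_2(16H/\Delta)\rceil,\qquad J=2|\Pi|^2(17B/\Delta)^{D-1},\qquad m=\lceil512B^2\Delta^{-2}\ln(J/\delta)\rceil.$$
*There is a learner that makes at most $mJ$ mistakes with probability at least $1-\delta$.*

**Proof:** Keep a set of surviving policies, initially $\Pi$, and follow them wherever they all agree. At a disagreement in a level-$\ell$ subtask $i$, start a *duel*. Pick survivors $\pi,\pi'$ that disagree there, named so that the choice of $\pi$ comes earlier in the order. Toss a fair sign $c$. For the rest of this call, make the decisions of $i$ by $\pi$ if $c=1$ and by $\pi'$ otherwise. Lower decisions follow the survivors, and a lower disagreement aborts the duel.

A completed duel scores $2c$ times the reward collected during it, with that reward clipped to $[-B,B]$. An aborted duel scores $0$. Group the scores into batches of $m$, separately for each triple $(\ell,\pi,\pi')$. Discard a full batch if more than a fraction $\Delta/(16B)$ of its duels were aborted. Otherwise eliminate $\pi'$ if the mean score exceeds $-\Delta/2$, and eliminate $\pi$ if not. After an aborted duel has been scored, the aborting decision starts a new duel if the survivors still disagree there.

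First we count batches. Let $J_\ell$ be the number begun at levels at most $\ell$, with $J_0=0$. At any time, at most $|\Pi|(|\Pi|-1)$ batches of level $\ell$ are unfinished, and fewer than $|\Pi|$ have caused an elimination. Each abort in a discarded batch starts a distinct lower duel, and there are at most $mJ_{\ell-1}$ of those. Hence
$$J_\ell\le|\Pi|^2+(1+16B/\Delta)J_{\ell-1}.$$
It follows that $J_D\le J$, so there are at most $mJ$ duels. While $\pi^*$ survives, every mistake contains a duel.

It remains to show that $\pi^*$ survives. For a duel begun while it does, define an *ideal score* by finishing the duel, if aborted, with a fictitious independent continuation in which all lower subtasks follow $\pi^*$. Before clipping, the ideal score has conditional mean $U^\pi-U^{\pi'}$. Here $U^\pi$ is the value of using $\pi$ at $i$ and $\pi^*$ below it.

If $\pi=\pi^*$, this mean is at least $0$. If $\pi'=\pi^*$, the first choice of $\pi$ precedes the first optimal child and is therefore suboptimal, so the mean is at most $-\Delta$. Three errors separate these means from the observed batch mean.

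1. *Clipping.* Repeated use of Markov's inequality shows that a duel exceeds $2Hk$ visits with probability at most $2^{-k}$. The expected number of visits beyond $B$ is thus at most $\Delta/16$, and clipping moves the mean score by at most $\Delta/8$.
2. *Sampling.* Ideal scores lie in $[-2B,2B]$. By the Azuma–Hoeffding inequality, their batch mean deviates by more than $\Delta/8$ in the harmful direction with probability at most $\exp(-m\Delta^2/(512B^2))\le\delta/J$.
3. *Aborts.* In a batch that is not discarded, the actual and ideal means differ by at most $2B\cdot\Delta/(16B)=\Delta/8$.

The total is less than $\Delta/2$. A union bound over at most $J$ batches completes the proof. ∎

Call a spread $\xi$ *safe* for $(D,\Delta)$ if, for all $d$, $H$ and $\delta$, there are a learner and a finite $N$ with the following property. On every problem with these parameters, however many states it has, the learner makes at most $N$ mistakes with probability at least $1-\delta$. The learner may observe the full state.

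**Theorem 3 (Limit of Safe Abstraction).** *A spread $\xi$ is safe for $(D,\Delta)$ if and only if*
$$\xi<\frac{\Delta}{2(D+1)}.$$

**Proof:** Suppose $\sigma=\Delta-2(D+1)\xi>0$. Cover $[-1,1]$ by a grid of spacing at most $\sigma/(4(D+1))$, with at most $9(D+1)/\sigma$ points. For each assignment $\theta$ of grid points to cells, compute $Q_\theta$ and $V_\theta=\max_jQ_\theta$ by the MAXQ recursion. Let $\pi_\theta$ take the first child with $Q_\theta>V_\theta-\Delta/2$.

Consider the assignment that rounds the midpoint of each cell's range of optimal values to the grid. It is within $\varepsilon=\xi/2+\sigma/(8(D+1))$ of every entry. By induction on level, $Q_\theta$ and $V_\theta$ are within $(D+1)\varepsilon$ of $Q^*$ and $V^*$. So $V_\theta-Q_\theta$ differs from $V^*-Q^*$ by at most
$$2(D+1)\varepsilon=\Delta/2-\sigma/4.$$
Since $V^*-Q^*$ is either $0$ or at least $\Delta$, this $\pi_\theta$ equals $\pi^*$. Condition 2 therefore holds with $|\Pi|\le(9(D+1)/\sigma)^d$, and Theorem 2 shows that $\xi$ is safe.

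For the converse, let $\xi_0=\Delta/(2(D+1))$. The root chooses between two disjoint chains of subtasks, each with levels $D-1,\dots,0$. Every composite subtask, including the root, calls the next subtask in the chain, executes one further primitive action, and terminates. All moves after the root's first are forced, so an episode has $D+1$ rewards.

The state records the chain, the position in it, and an index $x\in\{1,\dots,n\}$. Each index has a hidden bit $b_x$. If $b_x=0$, all rewards are $0$, and $\pi^*$ takes the first chain. If $b_x=1$, each reward is $-\xi_0$ on the first chain and $+\xi_0$ on the second, so the second is better by exactly $\Delta$.

Let the abstraction ignore $x$. Each entry's optimal value is either zero or a single reward, so the spread is at most $\xi_0$. We have $d=6D+2$ and $H=3D+1$ for every $n$. Now draw the bits uniformly and present each index once. The number of wrong root decisions of any learner is binomial with parameters $n$ and $1/2$. Letting $n$ grow rules out every finite $N$. ∎

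## 4 Lower Bounds

The bounds of Theorem 1 gain a factor of order $1/\Delta$ at each level. This cost is unavoidable. A rare decision can determine where a subtask finishes, which can determine a rare decision of its parent, and so on up the graph.

**Theorem 4.** *Let $0<\Delta\le1/2$ and $n\ge1$. For every learner there are finite problems of depth $D$, gap $\Delta$ and spread $0$, abstracted only by Subtask Irrelevance and Leaf Irrelevance [9], with the following properties.*

*(a) For $D\ge1$, there is one with $d\le25nD$ and $H\le10D$ on which the expected number of mistakes in the first $n\lfloor\Delta^{-(D+1)}/2\rfloor$ episodes is at least $n\Delta^{-(D+1)}/50$.*

*(b) For $D\ge2$, there is one with $d=O(nD^2\log(1/\Delta))$ and $H=O(D^2\log(1/\Delta))$ on which the regret after $n\lfloor\Delta^{-D}/2\rfloor$ episodes is at least $n\Delta^{-D}/8$.*

**Proof:** An episode has an index $x\in\{1,\dots,n\}$ and consists of $q$ rounds. Round $r$ has a hidden sign $b(x,r)$ and uses subtasks $\mathsf{Guess}_1,\dots,\mathsf{Guess}_h$. Each $\mathsf{Guess}_\ell$ begins by announcing a sign $u_\ell$ through one of two primitive actions.

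- For $\ell=1$, the announcement pays $\pm1$, with mean $0$ if $u_1=b(x,r)$ and mean $-\Delta$ otherwise. The subtask is then done.
- For $\ell\ge2$, the announcement pays $0$, and with probability $1-\Delta$ the subtask is done. Otherwise it must call $\mathsf{Guess}_{\ell-1}$ and then execute a final comparison action. This action pays $-1$ if $u_\ell\ne u_{\ell-1}$ and $0$ otherwise, and it erases $u_{\ell-1}$.

The top subtask $\mathsf{Guess}_h$ plays the $q$ rounds in turn. It closes each with a forced, zero-reward action that erases $u_h$. The state consists of $x$, $r$, a program counter and the current announcements. By induction on $\ell$, announcing $b(x,r)$ has $Q^*=0$, and announcing the other sign has $Q^*=-\Delta$.

For (a), take $h=D$ and $q=1$. For (b), take $h=D-1$ and add a state variable $y$. It starts as a copy of $x$ and records the announcements of $\mathsf{Guess}_h$. At the last announcement, it becomes *win* if all $q$ were correct and *lose* otherwise. A new root calls $\mathsf{Guess}_h$ and then collects a reward of $1$ for *win* and $0$ for *lose*. Its optimal starting value is $1$. In both problems all optimal values lie in $[-1,1]$.

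Let $\mathsf{Guess}_\ell$ and its primitive actions ignore $y$ and the higher announcements. These variables affect neither its rewards nor the transitions of the remaining variables, and their own transitions depend only on themselves and the child chosen. This is Subtask and Leaf Irrelevance. The entries that occur need at most $14$ cells per index, round and level, $4$ more per index and round, and $5$ more per index for the new root. Thus $d\le25nqh$. An episode has at most $10qh$ visits.

Put $T=\lfloor\Delta^{-(h+1)}/2\rfloor\ge\Delta^{-(h+1)}/4$. Draw all signs uniformly, and present the indices in rotation for $nT$ episodes. Fix $x$ and condition on the signs of the other indices. In (b), temporarily alter the problem so that index $x$ always gives *lose*. We claim that in any given episode with index $x$,
$$\Pr\{\text{all }q\text{ announcements of }\mathsf{Guess}_h\text{ are correct}\}\le0.91^q.\tag{7}$$

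Let $P_0$ be the law of the history when all rewards of $\mathsf{Guess}_1$'s announcements at index $x$ are fair signs. Let $\Lambda_b$ be the likelihood ratio, relative to $P_0$, under the sign vector $b=b(x,\cdot)$. Whatever the learner does, a round reaches $\mathsf{Guess}_1$ with probability $\Delta^{h-1}$. It then multiplies $\Lambda_b$ by either $1$ or $1-\Delta R$, where $R$ is the reward. Therefore
$$E_0\Lambda_b^2\le(1+\Delta^{h+1})^{qT}\le e^{q/2}.$$
Under $P_0$, the announcements match an independent uniform $b$ with probability $2^{-q}$. The Cauchy–Schwarz inequality, applied jointly over $b$ and the history, bounds the left side of (7) by $(e^{q/2}2^{-q})^{1/2}\le0.91^q$.

In (a), each episode is thus a mistake with probability at least $0.09$. The expected number of mistakes is at least $0.09\,nT\ge n\Delta^{-(D+1)}/50$.

In (b), take $q=\lceil11\ln(2T)\rceil=O(D\log(1/\Delta))$. The altered and true problems agree until the first win at index $x$. By (7), the probability of any such win is at most $T\cdot0.91^q\le1/2$. All other rewards have nonpositive mean, so the regret is at least $nT/2\ge n\Delta^{-D}/8$.

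Both bounds hold on average over the signs, and hence for some fixed choice of them. ∎

## 5 Conclusion

Safe state abstraction in MAXQ requires no conditions on transition distributions. It is enough that optimal values sharing a cell differ by at most some $\xi<\Delta/(2D+2)$, and this threshold is exact. Under Condition 1 and at any fixed depth, the worst-case number of mistakes is $d/\Delta^{D+1}$ and the worst-case regret is $d/\Delta^{D}$, up to logarithms and powers of $H$. In particular, no learner achieves a rate polynomial in the depth, even under the original five conditions.

Two questions remain open. We have not determined the best power of $H$ or the best constant in the base $20/\Delta$. And for spreads between $\Delta/(32H)$ and the threshold, our bound is independent of the number of states but exponential in the number of cells.

## References

[1] Z. Wen, D. Precup, M. Ibrahimi, A. Barreto, B. Van Roy, and S. Singh, "On efficiency in hierarchical reinforcement learning," *NeurIPS*, 2020.

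[2] A. Robert, C. Pike-Burke, and A. A. Faisal, "Sample complexity of goal-conditioned hierarchical reinforcement learning," *NeurIPS*, 2023.

[3] K. Saha, A. Deb, A. Jonsson, and D. Basu, "Non-asymptotic convergence of average-reward Q-learning with options," arXiv:2610.20347, 2026.

[4] G. Drappo, A. M. Metelli, and M. Restelli, "A provably efficient option-based algorithm for both high-level and low-level learning," arXiv:2406.15124, 2024.

[5] A. Jonsson, E. Kaufmann, G. Tedeschi, and L. Steccanella, "Sample efficient hierarchical reinforcement learning via best policy identification," arXiv:2607.29294, 2026.

[6] N. K. Jong and P. Stone, "Hierarchical model-based reinforcement learning: R-MAX + MAXQ," *ICML*, 2008.

[7] L. Li, T. J. Walsh, and M. L. Littman, "Towards a unified theory of state abstraction for MDPs," *ISAIM*, 2006.

[8] S. Dong, B. Van Roy, and Z. Zhou, "Provably efficient reinforcement learning with aggregated states," arXiv:1912.06366, 2019.

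[9] T. G. Dietterich, "State abstraction in MAXQ hierarchical reinforcement learning," *NIPS 12*; arXiv:cs/9905015, 1999.

[10] T. G. Dietterich, "Hierarchical reinforcement learning with the MAXQ value function decomposition," *Journal of Artificial Intelligence Research*, vol. 13, pp. 227–303, 2000.

[11] D. Andre and S. J. Russell, "State abstraction for programmable reinforcement learning agents," *AAAI*, 2002.

[12] H. Xu, T. Ma, and S. S. Du, "Fine-grained gap-dependent bounds for tabular MDPs via adaptive multi-step bootstrap," *COLT*, 2021.

[13] A. L. Strehl, L. Li, E. Wiewiora, J. Langford, and M. L. Littman, "PAC model-free reinforcement learning," *ICML*, 2006.

[14] T. Zhao and M. Gowayyed, "Algorithms for batch hierarchical reinforcement learning," arXiv:1603.08869, 2016.

[15] C. F. Manski, "Nonparametric bounds on treatment effects," *American Economic Review*, vol. 80, pp. 319–323, 1990.

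[16] Y. Yue, J. Broder, R. Kleinberg, and T. Joachims, "The K-armed dueling bandits problem," *Journal of Computer and System Sciences*, vol. 78, pp. 1538–1556, 2012.

[17] Y. Wang, R. Wang, and S. M. Kakade, "An exponential lower bound for linearly-realizable MDPs with constant suboptimality gap," arXiv:2103.12690, 2021.

[18] D. P. Bertsekas and J. N. Tsitsiklis, *Neuro-Dynamic Programming*. Athena Scientific, 1996.
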